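# Error Bounds and Smooth Solution Branches for Multifunctions with γ-paraconvex Graph

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies inclusions $b(p)\in F(x)$ with finitely many parameters $p$. Here $F$ is a multifunction on a Banach space $X$ with closed γ-paraconvex graph, $1<\gamma\le 2$, and $b$ is of class $C^{1,\gamma-1}$. The solution sets need not be convex. Suppose that $\gamma<2$ or $\dim X<\infty$. We prove that a uniform local error bound for $F$ lifts to an error bound for maps: away from the boundary of the parameter domain, every sufficiently accurate approximate solution of class $C^{1,\gamma-1}$ is $C^1$-close to an exact solution of the same class. A smooth Robinson-Ursescu theorem follows, as does a $C^{1,1}$ approximation theorem for maps into subsets of $\mathbb R^m$ with positive reach. For two or more parameters the restriction is sharp: when $\gamma=2$, the result fails in every infinite dimensional Banach space.

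**Keywords** Error bound · γ-paraconvex multifunction · Smooth selection · Metric regularity · Positive reach

**Mathematics Subject Classifications (2020)** 49J53 · 54C65 · 90C31

## 1 Introduction

Error bounds, which go back to Hoffman [9], estimate the distance to a solution set by a residual. Let $X$ be a Banach space, $Y$ a normed space and $F:X\to2^Y$ a multifunction. An error bound for the inclusion $y\in F(x)$ is an inequality

$$\mathrm d(x,F^{-1}(y))\le\tau\,\mathrm d(y,F(x)).\tag{1.1}$$

If it holds for all $(x,y)$ near a point of the graph $\operatorname{gph}F$, then $F$ is called metrically regular at that point. For convex multifunctions, the local theory is due to Robinson [21] and Ursescu [25]. Global bounds were obtained by Li and Singer [15], Zălinescu [28] and Zheng [29].

Paraconvexity, introduced by Rolewicz [22], relaxes the convexity of the graph. We call $F$ γ-paraconvex if, for some $r>0$, all $x_0,x_1\in X$ and all $\lambda\in[0,1]$,

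$$(1-\lambda)F(x_0)+\lambda F(x_1)\subseteq F((1-\lambda)x_0+\lambda x_1)+r\min\{\lambda,1-\lambda\}\|x_1-x_0\|^\gamma B_Y .$$

Jourani [13] proved open mapping theorems in this setting. Huang and Li [10] proved error bounds when $F^{-1}$ is γ-paraconvex, and showed that they are uniform under small perturbations of $y$.

These perturbation results treat each right-hand side separately, and the local error bound in [10] has order 1 whatever γ is. For a single-valued continuous map, however, γ-paraconvexity with $1<\gamma\le2$ amounts to smoothness of class $C^{1,\gamma-1}$. This suggests that γ should govern how the solution depends on the perturbation. Let $b$ be a $Y$-valued map of class $C^{1,\gamma-1}$ on an open subset of $\mathbb R^n$. A *solution branch* is a map $g$ such that, on its domain,

$$b(p)\in F(g(p)).\tag{1.2}$$

**Question** Does the error bound (1.1) produce solution branches of class $C^{1,\gamma-1}$? Is every approximate branch of this class close to an exact one?

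We study this for a class wider than that of [10]. Give $X\times Y$ the maximum norm. We say that $F$ has *γ-paraconvex graph* with constant $r>0$ if

$$\mathrm d((1-\lambda)z_0+\lambda z_1,\operatorname{gph}F)\le r\min\{\lambda,1-\lambda\}\|z_1-z_0\|^\gamma,\quad\forall\,z_0,z_1\in\operatorname{gph}F,\ \lambda\in[0,1].\tag{1.3}$$

Sets of this kind were studied by Ngai and Penot [19]. Condition (1.3) holds if either $F$ or $F^{-1}$ is γ-paraconvex. It holds with $\gamma=2$ if the graph is a subset of a Euclidean space with positive reach. Thus the sets $F^{-1}(y)$ may be nonconvex, and their dimension may vary with $y$.

The closest earlier results concern convex values. The theorems of Bartle and Graves [1] and Michael [18] give continuous selections. Dontchev [2] obtained selections that are also calm, and Sadowski [23] described a class of multifunctions with $C^\infty$ selections. Ilmanen's lemma [5, 11] inserts a $C^{1,1}$ function between a semiconvex function and a larger semiconcave one, and Kryštof [14] extended it to general moduli. It can be read as a smooth selection theorem for paraconvex multifunctions whose values are intervals. For convex values in $\mathbb R^m$, Fefferman, Israel and Luli [7] reduced smooth selection to selection on finite sets; see also [12]. With nonconvex values, local selections can no longer be averaged by a partition of unity.

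In this paper we answer both questions positively for $F$ with closed γ-paraconvex graph, provided that $\gamma<2$ or $\dim X<\infty$. The main result, Theorem 4.1, assumes that Eq. 1.1 holds uniformly near a sufficiently accurate approximate branch. On a slightly smaller domain, it corrects that branch to an exact one without loss of smoothness. The correction satisfies an error bound of mixed order $1$ and $1-1/\gamma$ in the $C^1$ norm.

Under the same assumptions on $F$, γ and $X$, we deduce that metric regularity yields smooth local branches, and that continuous branches along which $F$ is metrically regular can be smoothed globally. Finally, for $\gamma=2$ and any infinite dimensional $X$, we construct $F:X\to2^{\mathbb R^2}$ with 2-paraconvex inverse and a uniform global error bound, whose inverse has no $C^{1,1}$ selection on any open set. The question is thereby settled for all $X$, all $\gamma\in(1,2]$ and all $n\ge2$. We do not treat the remaining case $n=1$, $\gamma=2$, $\dim X=\infty$.

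Throughout, $1<\gamma\le2$. Closed and open balls are written $B(x,s)$ and $U(x,s)$, and $B_X=B(0,1)$. We put $\mathrm d(x,\emptyset)=+\infty$ and $\mathrm e(A,B)=\sup_{x\in A}\mathrm d(x,B)$. Given points $z_0,z_1$, we write $z_\lambda=(1-\lambda)z_0+\lambda z_1$. For $V\subseteq\mathbb R^n$, let $V^\delta=\{p:\mathrm d(p,V)<\delta\}$.

For a $C^1$ map $f$ on an open set $\Omega\subseteq\mathbb R^n$, let $[f]$ be the least $L\in[0,+\infty]$ such that $\|Df(p)-Df(q)\|\le L|p-q|^{\gamma-1}$ whenever $[p,q]\subseteq\Omega$. We say that $f$ is *of class* $C^{1,\gamma-1}$ if this quantity is finite on a neighbourhood of each point. If $[p_0,p_1]\subseteq\Omega$ and $B(p,s)\subseteq\Omega$, then integration along segments gives

$$\|(1-\lambda)f(p_0)+\lambda f(p_1)-f(p_\lambda)\|\le\lambda[f]\,|p_1-p_0|^\gamma,\tag{1.4}$$

$$\|Df(p)\|\le2\|f\|_\infty/s+[f]s^{\gamma-1}.\tag{1.5}$$

## 2 Robinson-Ursescu Type Estimates without Convex Values

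Let $\Omega\subseteq\mathbb R^n$ be open and $a,\kappa\ge0$. We say that $H:\Omega\to2^X$ is *of type* $(a,\kappa)$ if it has nonempty closed values and

$$\mathrm d(x_\lambda,H(p_\lambda))\le\lambda\big(a|p_1-p_0|^\gamma+\kappa\|x_1-x_0\|^\gamma\big)\tag{2.1}$$

whenever $[p_0,p_1]\subseteq\Omega$, $x_i\in H(p_i)$ and $\lambda\in[0,1]$. By symmetry, the factor λ may be replaced by $\min\{\lambda,1-\lambda\}$. The first lemma adapts Robinson's argument, which is also used in [10, Theorem 2.1].

**Lemma 2.1** *Let $H$ be of type $(a,\kappa)$ on Ω, with values in $MB_X$, and let $\kappa(2M)^{\gamma-1}\le1$. If $B(p,s)\subseteq\Omega$ and $|q-p|\le s$, then*

$$\mathrm e(H(p),H(q))\le(4M/s+as^{\gamma-1})|q-p|.$$

*Proof* Assume $q\ne p$. Put $p_0=p$, $\lambda=|q-p|/s$ and $p_1=p+(q-p)/\lambda$. For $x_i\in H(p_i)$ we have

$$\mathrm d(x_0,H(q))\le\lambda\|x_1-x_0\|+\mathrm d(x_\lambda,H(p_\lambda))\le\lambda\big(2M+as^\gamma+\kappa(2M)^\gamma\big)\le\lambda(4M+as^\gamma).\qquad\square$$

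**Lemma 2.2** *For every $N$ there is a constant $J_N\ge1$ with the following property. Let $H$ be of type $(a,\kappa)$ on Ω, let the convex hull of $p_1,\dots,p_N$ lie in Ω, and let $x_i\in H(p_i)$. Suppose that $\eta>0$, $\kappa\eta^{\gamma-1}\le1$ and*

$$a\max_{i,j}|p_i-p_j|^\gamma+\kappa\max_{i,j}\|x_i-x_j\|^\gamma\le\eta .$$

*Then $\mathrm d\big(\sum\lambda_ix_i,H(\sum\lambda_ip_i)\big)<J_N\eta$ whenever $\lambda_i\ge0$ and $\sum\lambda_i=1$.*

*Proof* Take $J_1=1$. For $N>1$ put $J=J_{N-1}$. The given combination lies on a segment joining $(x_N,p_N)$ to a convex combination $(\bar x,\bar p)$ of the first $N-1$ pairs. Choose $x'\in H(\bar p)$ with $\|x'-\bar x\|<J\eta$, and apply Eq. 2.1 to $x'$ and $x_N$. Since $(s+t)^\gamma\le2s^\gamma+2t^\gamma$, the distance in question is at most

$$J\eta+2\eta+2\kappa(J\eta)^\gamma\le(J+2+2J^2)\eta.$$

So $J_N=J+3+2J^2$ will do. □

The next lemma is an error bound for the intersection of a convex set with a possibly nonconvex one. We write $\psi'(z;\cdot)$ for the directional derivative.

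**Lemma 2.3** *Let $P\subseteq X$ be closed, $K\subseteq X$ nonempty, closed and convex, $\psi=\mathrm d(\cdot,K)$, $x\in P$ and $\theta\in(0,1)$. Suppose that for each $z\in P$ with $0<\psi(z)\le\psi(x)$ there is $w\ne z$ such that*

$$\psi'(z;w-z)\le-3\theta\|w-z\|,\qquad \mathrm d(z+\lambda(w-z),P)\le\theta\lambda\|w-z\|\ \text{ for all small }\lambda>0.\tag{2.2}$$

*Then $P\cap K\neq\emptyset$ and $\mathrm d(x,P\cap K)\le\psi(x)/\theta$.*

*Proof* Ekeland's principle [4] gives $z\in P$ such that $\psi(z)+\theta\|z-x\|\le\psi(x)$ and $z$ minimizes $\psi+\theta\|\cdot-z\|$ on $P$. This function is $(1+\theta)$-Lipschitz, so

$$\psi(z)\le\psi(z')+\theta\|z'-z\|+(1+\theta)\mathrm d(z',P),\quad\forall\,z'\in X.$$

If $\psi(z)>0$, put $z'=z+\lambda(w-z)$ and let $\lambda\to0^+$. We get $0\le-3\theta+\theta+(1+\theta)\theta<0$, which is impossible. Hence $z\in K$. □

**Lemma 2.4** *Let $H$ be of type $(a,\kappa)$ on Ω. Let $f:\Omega\to X$ and $\rho:\Omega\to[0,\infty)$ be $C^1$, with $\|Df\|_\infty$, $[f]$ and $[\rho]$ finite.*

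(i) *$H-f$ is of type $(a+[f]+2\kappa\|Df\|_\infty^\gamma,\,2\kappa)$.*

(ii) *If $K_0\subseteq B_X$ is nonempty, closed and convex, then $f+\rho K_0$ is of type $([f]+[\rho],0)$.*

(iii) *Let $K$ be of type $(a',0)$, and suppose that $\mathrm d(x,H(p)\cap K(p))\le\Lambda\,\mathrm d(x,K(p))$ for all $p\in\Omega$ and $x\in H(p)$. Then $H\cap K$ is of type $((1+\Lambda)(a+a'),(1+\Lambda)\kappa)$.*

*Proof* For (i), let $x_i\in H(p_i)$ and $u_i=x_i-f(p_i)$. Combine Eqs. 1.4 and 2.1 with

$$\|x_1-x_0\|^\gamma\le2\|u_1-u_0\|^\gamma+2\|Df\|_\infty^\gamma|p_1-p_0|^\gamma.$$

For (ii), use Eq. 1.4 and the identity $sK_0+tK_0=(s+t)K_0$ for $s,t\ge0$. For (iii), the triangle inequality gives

$$\mathrm d(x,H(p)\cap K(p))\le(1+\Lambda)\mathrm d(x,H(p))+\Lambda\,\mathrm d(x,K(p)),\quad\forall\,x\in X.$$

Apply this at $(x_\lambda,p_\lambda)$. □

## 3 Smooth Selections

Let $V\subseteq\mathbb R^n$ be open. Call $H$ *normalized over $V$ with constant κ* if it is of type $(1,\kappa)$ on $V^1$ and has values in $B_X$. If $H$ is of type $(a,\kappa)$ on $V^\delta$ with values in $a\delta^\gamma B_X$, then

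$$p\mapsto(a\delta^\gamma)^{-1}H(\delta p)\ \text{ is normalized over }\delta^{-1}V\text{ with constant }\kappa(a\delta^\gamma)^{\gamma-1}.\tag{3.1}$$

For $\gamma<2$ we use spline subdivision and return to $H$ after every step. The idea of comparing a nonlinear subdivision scheme with a linear one comes from the work of Wallner and Dyn [26] on smooth manifolds.

**Lemma 3.1** *Let $\gamma<2$. There are $\kappa_0,C_0>0$, depending only on $n$ and γ, such that every $H$ normalized over $V$ with constant $\kappa\le\kappa_0$ has a $C^1$ selection $g$ on $V$ with $\|Dg\|_\infty\le C_0$ and $[g]\le C_0$.*

*Proof* Let φ be the $n$-fold tensor product of the centered cubic B-spline. It is $C^2$, positive on $(-2,2)^n$ and zero elsewhere. Its integer translates sum to 1, and

$$\varphi(p)=\sum_{l\in\mathbb Z^n}w_l\,\varphi(2p-l),\qquad w_l=\prod_{i=1}^n\frac18\binom4{l_i+2}.\tag{3.2}$$

For fixed $l$, the nonzero numbers $w_{l-2j}$ form a tensor product of the weights $(\frac18,\frac68,\frac18)$ and $(\frac12,\frac12)$. They are probability weights on a box $S_l$ of at most $3^n$ lattice points $j$, with barycenter $l/2$.

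Put $t_k=2^{-k}/(4n)$. Let $I_k$ be the set of $j\in\mathbb Z^n$ for which the distance from $t_kj$ to $V$, in the maximum norm, is at most $2t_k$. If $l\in I_{k+1}$, then $S_l\subseteq I_k$ and the convex hull of $t_kS_l$ lies in $V^1$. Define

$$A=8n^2J_{3^n},\qquad L=8n+4A\sum_{k\ge0}t_k^{\gamma-1},\qquad\kappa_0=L^{-\gamma}.$$

We construct points $c_j^k\in H(t_kj)$ for $j\in I_k$. Let $L_k$ be the supremum of $\|c^k_j-c^k_{j'}\|/t_k$ over $j,j'\in I_k$ with $|j-j'|=1$. Choose the points $c^0_j$ arbitrarily, so that $L_0\le8n$.

Suppose that $L_k\le L$, and put $\tilde c^{\,k}_l=\sum_jw_{l-2j}c^k_j$ for $l\in I_{k+1}$. Since $\kappa L_k^\gamma\le1$, Lemma 2.2 applies on $t_kS_l$ with $\eta=2(2nt_k)^\gamma\le1$. It gives $c_l^{k+1}\in H(t_{k+1}l)$ with

$$\|c^{k+1}_l-\tilde c^{\,k}_l\|\le At_k^\gamma.\tag{3.3}$$

In one variable,

$$\tilde c_{2j\pm1}-\tilde c_{2j}=\tfrac38(c_{j\pm1}-c_j)+\tfrac18(c_j-c_{j\mp1}).$$

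Averaging this identity over the other coordinates shows that neighbouring points $\tilde c^{\,k}_l$ differ by at most $L_kt_k/2$. Hence $L_{k+1}\le L_k+4At_k^{\gamma-1}$. Summing these inequalities gives $L_{k+1}\le L$, so the construction continues.

On $\mathbb R^n$ define

$$f_k(p)=\sum_{j\in I_k}c^k_j\,\varphi(p/t_k-j),\qquad u_k(p)=\sum_{l\in I_{k+1}}(c_l^{k+1}-\tilde c^{\,k}_l)\,\varphi(p/t_{k+1}-l).$$

By Eq. 3.2, $f_{k+1}-f_k=u_k$ on $V$. By Eq. 3.3, $\|D^iu_k\|_\infty\le Ct_k^{\gamma-i}$ for $i=0,1,2$, where $C$ denotes constants depending only on $n$ and γ. The first two derivatives of $f_0$ are also bounded by $C$. Since $1<\gamma<2$,

$$\sum_k\min\{t_k^{\gamma-1},\,t_k^{\gamma-2}|p-q|\}\le C|p-q|^{\gamma-1}.$$

Therefore $g=f_0+\sum_ku_k$ is $C^1$, with $\|Dg\|_\infty\le C$ and $[g]\le C$.

Finally, let $p\in V$. The indices $j$ with $\varphi(p/t_k-j)\ne0$ form a box in $I_k$ with at most four points on each side. For such $j$ we have $\|f_k(p)-c_j^k\|\le3nLt_k$, and Lemma 2.1 with $s=1/2$ gives $\mathrm d(c^k_j,H(p))\le Ct_k$. As $H(p)$ is closed, $g(p)=\lim f_k(p)\in H(p)$. □

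For $\gamma=2$ the series above loses a logarithm, and Section 6 shows that the lemma itself becomes false. We use instead an induction on the dimension of the values. A decomposition at the square-root scale, combined with an induction on dimension, goes back to Fefferman and Phong [8]; compare also [7]. Here each gluing of two pieces is itself solved as a selection problem of lower dimension.

**Lemma 3.2** *Let $\gamma=2$ and let $X$ be a Euclidean space. For each $k\ge0$ there are $\kappa_0,C_0>0$, depending only on $n$ and $k$, with the following property. If $H$ is normalized over $V$ with constant $\kappa\le\kappa_0$, and the affine hull of each value has dimension at most $k$, then $H$ has a $C^1$ selection $g$ on $V$ with $\|Dg\|_\infty\le C_0$ and $[g]\le C_0$.*

*Proof* We argue by induction on $k$. The letter $C$ denotes constants depending only on $n$ and $k$. Finitely many times, we require κ to be smaller than a positive constant of this kind. The values of $H$ are compact. Put

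$$\sigma(p)=(\operatorname{diam}H(p))^{1/2}\le\sqrt2,\qquad E=\{p\in V^{1/4}:\sigma(p)>0\}.$$

If $k=0$, then $E$ is empty and only Steps 1 and 5 are needed.

*Step 1: σ varies slowly.* By Lemma 2.1,

$$\mathrm e(H(p),H(q))\le17|p-q|\quad\text{if }p\in V^{3/4},\ |p-q|\le1/4.\tag{3.4}$$

In particular, $E$ is open. Let $p\in V^{1/2}$, $|h|\le1/8$ and $x_\pm\in H(p\pm h)$. Then $\|x_+-x_-\|\le\sigma(p)^2+34|h|$. For $\kappa\le34^{-2}$, Eq. 2.1 gives

$$\mathrm d\big(\tfrac12(x_++x_-),H(p)\big)\le3|h|^2+\tfrac14\sigma(p)^2.$$

It follows that

$$\|x_++x_--2x\|\le3\sigma(p)^2+6|h|^2,\quad\forall\,x\in H(p).\tag{3.5}$$

Varying $x_+$ with $x_-$ fixed, we also get $\sigma(p+h)^2\le3\sigma(p)^2+12|h|^2$. Since $\sigma/12<1/8$, this inequality, used in both directions, yields

$$\tfrac12\sigma(p)\le\sigma(q)\le2\sigma(p)\quad\text{if }p,q\in V^{1/2},\ |p-q|\le\sigma(p)/12.\tag{3.6}$$

*Step 2: affine approximation.* Let $\mu=10^{-7}$. We claim that there is $c=c(n)\in(0,1/(24n)]$ with the following property. For $\bar p\in E$ and $\sigma=\sigma(\bar p)$, there are an affine map $A$ with $\|DA\|\le C$ and a unit vector $\xi\in X$ such that

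$$\mathrm d(A(p)+t\sigma^2\xi,H(p))\le\mu\sigma^2,\quad\forall\,p\in U(\bar p,c\sigma),\ t\in\{0,\pm\tfrac12\}.\tag{3.7}$$

Let $T$ be a regular simplex inscribed in $B(\bar p,\sigma/12)$. It contains $B(\bar p,\sigma/(12n))$. Let $A_0$ be an affine map that takes a value in $H$ at each vertex of $T$. By Eq. 3.4 these values differ by at most $5\sigma$, so $\|DA_0\|\le C$.

Lemma 2.2 with $\eta=\sigma^2$, together with Eq. 3.6, shows that $\tilde H=H-A_0$ has values in $C\sigma^2B_X$ on $T$. By Lemma 2.4(i), $\tilde H$ is of type $(C,2\kappa)$. Lemma 2.1 on the interior of $T$, with $s=\sigma/(24n)$, gives

$$\mathrm e(\tilde H(\bar p),\tilde H(p))\le C\sigma|p-\bar p|\le\mu\sigma^2/2\quad\text{for }|p-\bar p|\le c\sigma,$$

if $c=c(n)$ is small enough.

Write two points realizing the diameter of $\tilde H(\bar p)$ as $x^*\pm\frac12\sigma^2\xi$. Equation 2.1 for $H$ gives $\mathrm d(x^*,\tilde H(\bar p))\le\kappa\sigma^4/2\le\mu\sigma^2/2$. Thus $A=A_0+x^*$ satisfies Eq. 3.7.

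*Step 3: a covering.* For points $p_j\in E$, write $\sigma_j=\sigma(p_j)$ and $U_j(t)=U(p_j,tc\sigma_j)$. Choose a maximal family for which the balls $U_j(1/8)$ are disjoint. It is countable. By maximality and Eq. 3.6, the balls $U_j(1/2)$ cover $E$.

If $U_j(1)$ meets $U_l(1)$, then $\frac12\le\sigma_l/\sigma_j\le2$ by Eq. 3.6. Comparing volumes shows that each $U_j(1)$ meets at most $N=64^n$ of these balls, itself included. So we can colour the indices with $1,\dots,N$ in such a way that balls $U_j(1)$ of the same colour are disjoint.

Put $t_i=1-i/(2N)$, and let $O_i$ be the union of the balls $U_j(t_i)$ of colour at most $i$. Then $O_0=\emptyset$ and $O_N\supseteq E$. We shall construct, successively on each $O_i$, a $C^1$ selection $g$ with $\|Dg\|_\infty\le C$ and $[g]\le C$. Since $\gamma=2$, these bounds can be checked locally.

*Step 4: adding one colour.* Let $g$ be given on $O_{i-1}$, and let $O'$ be the union of the balls $U_l(t_i)$ of colour less than $i$. Fix $j$ of colour $i$, and put

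$$W=U_j(t_i),\qquad Z=O'\cap W,\qquad\sigma=\sigma_j,\qquad s=c\sigma/(16N).$$

The balls of colour $i$ are disjoint. It therefore suffices to find a selection on $W$ that has the required bounds and equals $g$ on $Z$. Note that $W^s\subseteq U_j(1)$, that $Z^{4s}\subseteq O_{i-1}\cap U_j(1)$, and that $\operatorname{diam}H\le4\sigma^2$ on $U_j(1)$.

Take $A$ and ξ from Step 2 for $\bar p=p_j$. On $Z^{4s}$, the map $v=g-A$ satisfies $\|v\|\le5\sigma^2$ and $[v]\le C$. By Eq. 1.5, $\|Dv\|\le Cs$ on $Z^{2s}$. Choose a smooth $\chi:\mathbb R^n\to[0,1]$, equal to 1 on $Z$ and supported in $Z^s$, with $\|D\chi\|_\infty\le C/s$ and $\|D^2\chi\|_\infty\le C/s^2$. Extend $\chi v$ by zero, and define on $W^s$

$$f=A+\chi v,\qquad\rho=10^{-3}(1-\chi)\sigma^2,\qquad K=f+\rho\,(B_X\cap\xi^\perp).$$

Then $\|Df\|_\infty$, $[f]$ and $[\rho]$ are at most $C$. By Lemma 2.4(ii), $K$ is of type $(C,0)$. We claim that

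$$\mathrm d(x,H(p)\cap K(p))\le900\,\mathrm d(x,K(p)),\quad\forall\,p\in W^s,\ x\in H(p).\tag{3.8}$$

Fix $p$ and omit it from the notation. If $\chi=1$, then $K=\{g\}\subseteq H$ and the claim is clear. Let $\chi<1$. We have $f=A$ if $\chi=0$, and $f=\chi g+(1-\chi)A$ otherwise. By Eq. 3.7 with $t=0$ and Eq. 2.1,

$$\mathrm d(f,H)\le(1-\chi)(\mu\sigma^2+16\kappa\sigma^4)\le10^{-3}\rho.\tag{3.9}$$

We apply Lemma 2.3 with $P=H$ and $\theta=1/900$. For $2\kappa\le\theta$, the second condition in Eq. 2.2 holds for all $z,w\in H$. Let $z\in H\setminus K$. Let ν be the gradient of $\psi=\mathrm d(\cdot,K)$ at $z$, which is a unit vector, and let $\nu'$ be its component in $\xi^\perp$. Then

$$\langle\nu,z-f\rangle=\psi(z)+\rho\|\nu'\|.$$

We must find $w\in H\setminus\{z\}$ with $\langle\nu,z-w\rangle\ge\|z-w\|/300$.

Suppose first that $\|z-f\|\ge2\rho$ or $\|\nu'\|\ge1/100$. Put $R=\max\{\|z-f\|,2\rho\}$. Since $\psi(z)\ge\|z-f\|-\rho$, we have $\langle\nu,z-f\rangle\ge R/200$. By Eq. 3.9 there is $w\in H$ with $\|w-f\|\le R/2000$. This $w$ has the required property.

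Suppose now that $\|z-f\|<2\rho$ and $\|\nu'\|<1/100$. After replacing ξ by $-\xi$ if necessary, $\|\nu-\xi\|\le1/60$. So it is enough to find $w\in H$ with $\langle\xi,z-w\rangle\ge\|z-w\|/30>0$. There are two cases.

- If $\langle\xi,f-A\rangle\ge-\sigma^2/4$, use Eq. 3.7 to choose $w\in H$ within $\mu\sigma^2$ of $A-\frac12\sigma^2\xi$. Then $\langle\xi,z-w\rangle\ge\sigma^2/5$ and $\|z-w\|\le4\sigma^2$.
- Otherwise $\chi>0$ and $\langle\xi,v\rangle<-\sigma^2/4$. Take $w=g=f+(1-\chi)v$. Then $\langle\xi,z-w\rangle\ge(1-\chi)\sigma^2/5$ and $\|z-w\|\le6(1-\chi)\sigma^2$.

This proves Eq. 3.8.

By Lemma 2.4, $H'=(H\cap K)-f$ is of type $(C,C\kappa)$ on $W^s$. Its values lie in $Cs^2B_X$. By Eq. 3.7, $H(p)$ is not contained in a translate of $\xi^\perp$, whereas $K(p)$ is. Hence the affine hull of $H'(p)$ has dimension at most $k-1$.

For small κ, the induction hypothesis and Eq. 3.1 give a selection $u$ of $H'$ on $W$ with $\|Du\|_\infty\le C$ and $[u]\le C$. Then $f+u$ is a selection of $H$ on $W$. It equals $g$ on $Z$, because $\chi=1$ and $\rho=0$ there. This completes the step. It is used for only $N$ colours, so the constants still depend only on $n$ and $k$.

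*Step 5: conclusion.* We now have a selection $g$ on $E$ with $[g]\le C$. For $p\in V^{1/4}\setminus E$, let $g(p)$ be the only point of $H(p)$. By Eq. 3.4, $g$ is continuous on $V^{1/4}$. For $p\in V^{1/8}$ and $|h|\le1/8$, we have

$$\|g(p+h)+g(p-h)-2g(p)\|\le C|h|^2.$$

Indeed, if $|h|\ge\sigma(p)/12$, this follows from Eq. 3.5. Otherwise $[p-h,p+h]\subseteq E$ by Eq. 3.6, and it follows from Eq. 1.4.

Mollifications of $g$ therefore have second derivatives bounded by $C$ on compact subsets of $V^{1/8}$. Passing to the limit, $g$ is $C^1$ on $V^{1/8}$ with $[g]\le C$. Finally, Eq. 1.5 bounds $Dg$ on $V$. □

The two lemmas cover the following cases.

**Assumption 1** $\gamma<2$ or $\dim X<\infty$.

**Theorem 3.1** *Let Assumption 1 hold. There are $\kappa_0,C_0>0$, depending only on $n$, γ and, if $\gamma=2$, on $\dim X$, with the following property. Let $V\subseteq\mathbb R^n$ be open and $a,\delta>0$. Let $H$ be of type $(a,\kappa)$ on $V^\delta$, with values in $a\delta^\gamma B_X$, and suppose that $\kappa(a\delta^\gamma)^{\gamma-1}\le\kappa_0$. Then $H$ has a $C^1$ selection $g$ on $V$ such that*

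$$\|Dg\|_\infty\le C_0a\delta^{\gamma-1},\qquad[g]\le C_0a.$$

*Proof* Rescale by Eq. 3.1 and apply Lemma 3.1 or Lemma 3.2. In the second case, first replace the norm of $X$ by a Euclidean norm. By John's theorem, this changes the constants by factors depending only on $\dim X$. □

## 4 Error Bounds for Smooth Solution Branches

We now return to the problem (1.2).

**Assumption 2** $F:X\to2^Y$ has closed γ-paraconvex graph with constant $r$.

The following theorem is our main result. Note that the threshold $\varepsilon_0$ does not depend on the derivatives of the data, and that ρ may vanish.

**Theorem 4.1** *Let Assumptions 1 and 2 hold, and let $\tau,\beta>0$. There are $\varepsilon_0,C>0$, depending only on $n,\gamma,r,\tau,\beta$ and, if $\gamma=2$, on $\dim X$, with the following property. Let $V\subseteq\mathbb R^n$ be open, $\delta>0$ and $0<\varepsilon\le\varepsilon_0$. Let $b:V^\delta\to Y$, $f:V^\delta\to X$ and $\rho:V^\delta\to[0,\varepsilon]$ be $C^1$ maps for which*

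$$M_0:=\|Db\|_\infty^\gamma+\|Df\|_\infty^\gamma+[b]+[f],\qquad M:=M_0+[\rho]+\varepsilon\delta^{-\gamma}$$

*are finite. Suppose that for every $p\in V^\delta$,*

$$\mathrm d(x,F^{-1}(b(p)))\le\tau\,\mathrm d(b(p),F(x)),\quad\forall\,x\in B(f(p),\beta),\tag{4.1}$$

$$\mathrm d(f(p),F^{-1}(b(p)))\le\rho(p).\tag{4.2}$$

*Then there is a $C^1$ solution branch $g:V\to X$ such that $[g]\le CM$ and, for all $p\in V$,*

$$\|g(p)-f(p)\|\le2\rho(p),\qquad\|Dg(p)-Df(p)\|\le CM^{1/\gamma}\varepsilon^{1-1/\gamma}.\tag{4.3}$$

*Proof* Put $G(p)=F^{-1}(b(p))$, $K(p)=B(f(p),2\rho(p))$ and $H=G\cap K$. By Eq. 4.2, $H$ has nonempty closed values. We shall show that Theorem 3.1 applies to $H-f$. Choose $\beta_0\in(0,\beta)$ with $(1+\tau)r(2\beta_0)^{\gamma-1}\le1/15$, and require $(5+\tau)\varepsilon_0\le\beta_0$.

If $(x',y')\in\operatorname{gph}F$ and $x'\in B(f(p),\beta)$, then Eq. 4.1 gives $\mathrm d(x,G(p))\le\|x-x'\|+\tau\|b(p)-y'\|$. Hence

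$$\mathrm d(x,G(p))\le(1+\tau)\,\mathrm d((x,b(p)),\operatorname{gph}F)\tag{4.4}$$

whenever $\|x-f(p)\|+\mathrm d((x,b(p)),\operatorname{gph}F)<\beta$.

We first prove that

$$\mathrm d(x,H(p))\le15\,\mathrm d(x,K(p)),\quad\forall\,x\in G(p)\cap B(f(p),\beta_0).\tag{4.5}$$

Let $\psi=\mathrm d(\cdot,K(p))$, and choose $w\in G(p)$ with $\|w-f(p)\|\le\frac43\rho(p)$. Let $z\in G(p)$ satisfy $0<\psi(z)\le\psi(x)$. Then $R:=\|z-f(p)\|$ lies in $(2\rho(p),\beta_0]$. Thus $\|w-f(p)\|\le\frac23R$ and $0<\|w-z\|\le\frac53R$. By convexity of the norm,

$$\psi'(z;w-z)\le\|w-f(p)\|-R\le-\tfrac15\|w-z\|.$$

For small λ, Eqs. 1.3 and 4.4 give

$$\mathrm d(z+\lambda(w-z),G(p))\le(1+\tau)r\lambda\|w-z\|^\gamma\le\tfrac1{15}\lambda\|w-z\|.$$

So Eq. 4.5 follows from Lemma 2.3 with $\theta=1/15$.

Next let $[p_0,p_1]\subseteq V^\delta$, $x_i\in H(p_i)$ and $\lambda\in[0,1]$. Put

$$\eta=\lambda\big((r+2)M|p_1-p_0|^\gamma+r\|x_1-x_0\|^\gamma\big).$$

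By Eq. 1.3, Eq. 1.4 for $b$, and Lemma 2.4(ii),

$$\mathrm d((x_\lambda,b(p_\lambda)),\operatorname{gph}F)\le\eta,\qquad\mathrm d(x_\lambda,K(p_\lambda))\le\eta.$$

If $\eta\ge\varepsilon$, then $\mathrm d(x_\lambda,H(p_\lambda))\le\eta+\operatorname{diam}K(p_\lambda)\le5\eta$.

If $\eta<\varepsilon$, then $\|x_\lambda-f(p_\lambda)\|\le3\varepsilon$, and Eq. 4.4 gives $x\in G(p_\lambda)$ with $\|x-x_\lambda\|\le(2+\tau)\eta$. This point satisfies $\|x-f(p_\lambda)\|\le\beta_0$ and $\mathrm d(x,K(p_\lambda))\le(3+\tau)\eta$, so Eq. 4.5 applies to it.

In both cases, $\mathrm d(x_\lambda,H(p_\lambda))\le\Lambda\eta$ with $\Lambda=16(3+\tau)$. Thus $H$ is of type $(\Lambda(r+2)M,\Lambda r)$. By Lemma 2.4(i), $H-f$ is of type $(a,2\Lambda r)$ with $a=3\Lambda(r+1)M$. Its values lie in $2\varepsilon B_X$.

Define $\delta'$ by $a\delta'^{\,\gamma}=2\varepsilon$. Then $\delta'\le\delta$, because $a\ge2\varepsilon\delta^{-\gamma}$. Require finally that $2\Lambda r(2\varepsilon_0)^{\gamma-1}\le\kappa_0$. Theorem 3.1 gives a selection $u$ of $H-f$ on $V$ with

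$$[u]\le C_0a,\qquad\|Du\|_\infty\le C_0a^{1/\gamma}(2\varepsilon)^{1-1/\gamma}.$$

The map $g=f+u$ has the required properties. □

Taking ρ constant gives an error bound of mixed order in terms of the residual.

**Corollary 4.1** *In the setting of Theorem 4.1, let $b$ and $f$ satisfy $M_0<\infty$ and Eq. 4.1. Suppose that $R:=\sup_{p\in V^\delta}\mathrm d(b(p),F(f(p)))\le\varepsilon_0/\tau$. Then there is a solution branch $g$ of class $C^{1,\gamma-1}$ on $V$ such that, on $V$,*

$$\|g-f\|_\infty\le2\tau R,\qquad\|Dg-Df\|_\infty\le C\Big(\frac{\tau R}{\delta}+M_0^{1/\gamma}(\tau R)^{1-1/\gamma}\Big).$$

*Proof* If $R=0$, take $g=f$. Otherwise Eq. 4.1 implies Eq. 4.2 with $\rho\equiv\varepsilon=\tau R$, and the estimates follow from Eq. 4.3. □

*Remark 4.1* Neither exponent can be improved, even for $X=Y=\mathbb R$. If $F^{-1}(y)=\{y|y|^{\gamma-1}\}$ and $b(p)=p$, the only branch is no smoother than $C^{1,\gamma-1}$. If $F$ is the identity and $b=0$, the maps $f(p)=\varepsilon\sin(\varepsilon^{-1/\gamma}p)$ show that the order $1-1/\gamma$ is optimal.

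## 5 Perturbation Analysis of Solutions

In this section $\Omega\subseteq\mathbb R^n$ is open and $b:\Omega\to Y$ is of class $C^{1,\gamma-1}$. We begin with local existence.

**Theorem 5.1** *Let Assumptions 1 and 2 hold, and let $F$ be metrically regular at $(\bar x,b(\bar p))\in\operatorname{gph}F$. Then for every $\eta>0$ there is a solution branch of class $C^{1,\gamma-1}$ on a neighbourhood of $\bar p$, with values in $B(\bar x,\eta)$.*

*Proof* Let Eq. 1.1 hold on $B(\bar x,\beta)\times B(b(\bar p),\beta)$, and put $\varepsilon=\min\{\varepsilon_0,\eta/2\}$. For $p$ near $\bar p$ we have $\|b(p)-b(\bar p)\|\le\min\{\beta,\varepsilon/\tau\}$, and so $\mathrm d(\bar x,F^{-1}(b(p)))\le\varepsilon$. Apply Theorem 4.1 with $f\equiv\bar x$ and $\rho\equiv\varepsilon$. □

One cannot always require $g(\bar p)=\bar x$, as $F^{-1}(y)=[\,|y|,+\infty)$ shows at the origin. The next theorem determines which values and derivatives can be prescribed.

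**Theorem 5.2** *Let Assumptions 1 and 2 hold. Let $E\subseteq\Omega$ be nonempty and compact, and let $f:\Omega\to X$ be of class $C^{1,\gamma-1}$. Suppose that, for each $p\in E$, $b(p)\in F(f(p))$ and $F$ is metrically regular at $(f(p),b(p))$. The following are equivalent.*

(i) *There is a solution branch $g$ of class $C^{1,\gamma-1}$ near $E$, with $g=f$ and $Dg=Df$ on $E$.*

(ii) *There is $L>0$ such that $\mathrm d(f(p),F^{-1}(b(p)))\le L\,\mathrm d(p,E)^\gamma$ for all $p$ near $E$.*

*Proof* Taylor's formula for $g-f$ shows that (i) implies (ii).

Conversely, let Δ be the regularized distance to $E$ [24, Chapter VI, Theorem 2]. It is smooth off $E$ and comparable to $\mathrm d(\cdot,E)$. Its first derivative is bounded and its second derivative is $O(\mathrm d(\cdot,E)^{-1})$. Hence $\Delta^\gamma$ is of class $C^{1,\gamma-1}$ on $\mathbb R^n$.

By compactness, Eq. 4.1 holds near $E$ for some τ and β. By (ii), Eq. 4.2 holds near $E$ with ρ a constant multiple of $\Delta^\gamma$. On a small enough neighbourhood, $\rho\le\varepsilon_0$. Theorem 4.1 then gives a branch $g$ with $\|g(p)-f(p)\|=O(\mathrm d(p,E)^\gamma)$, which implies (i). □

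We next show that the only global obstructions to a smooth regular branch are those to a continuous one.

**Theorem 5.3** *Let Assumptions 1 and 2 hold. Let $f_0:\Omega\to X$ be a continuous solution branch such that $F$ is metrically regular at $(f_0(p),b(p))$ for every $p\in\Omega$. Then for every continuous $\eta:\Omega\to(0,\infty)$ there is a solution branch $g:\Omega\to X$ of class $C^{1,\gamma-1}$ with $\|g(p)-f_0(p)\|\le\eta(p)$ for all $p\in\Omega$.*

*Proof* For each compact subset of Ω there are $\tau,\beta>0$ such that Eq. 4.1 holds on that subset for every $f$ with $\|f-f_0\|\le\beta$ there. Apply Theorem 4.1 with $f$ a mollification of $f_0$ and ρ a small constant. It follows that, on every relatively compact open subset of Ω, $f_0$ is a uniform limit of branches of class $C^{1,\gamma-1}$.

Choose a smooth proper function $\zeta:\Omega\to[0,\infty)$. For $j\ge0$, choose such a branch $g_j$ on $\{|\zeta-j|<1\}$ with $\|g_j-f_0\|\le\eta_j$. Let $\chi_j:\Omega\to[0,1]$ be smooth, equal to 0 where $\zeta\le j+\frac13$ and to 1 where $\zeta\ge j+\frac23$. On $\{j<\zeta<j+1\}$ put

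$$f=(1-\chi_j)g_j+\chi_jg_{j+1},\qquad\rho=2(\eta_j+\eta_{j+1})\chi_j(1-\chi_j).$$

These satisfy Eq. 4.2, since $f(p)$ is within $\rho(p)$ of $g_j(p)$ or of $g_{j+1}(p)$. The numbers τ, β and $\varepsilon_0$ for the compact set $\{j\le\zeta\le j+1\}$ do not depend on $g_j$ or $g_{j+1}$. So, if the $\eta_j$ are chosen small enough in advance, Theorem 4.1 gives a branch $\hat g_j$ on $\{j+\frac14<\zeta<j+\frac34\}$ with $\|\hat g_j-f\|\le2\rho$.

This branch equals $g_j$ where $\zeta\le j+\frac13$ and equals $g_{j+1}$ where $\zeta\ge j+\frac23$. Hence the maps $\hat g_j$ and the restrictions of $g_j$ to $\{|\zeta-j|<\frac13\}$ define a branch $g$ on Ω. Since $\|\hat g_j-f_0\|\le2(\eta_j+\eta_{j+1})$, we have $\|g-f_0\|\le\eta$ if the $\eta_j$ are small enough. □

In the setting of [10], no continuous branch has to be given. We obtain the following smooth Robinson-Ursescu theorem.

**Corollary 5.1** *Let Assumption 1 hold. Let $F$ have closed graph and let $F^{-1}$ be γ-paraconvex. Suppose that for each $p\in\Omega$ there are $x_0\in X$ and $\eta,\delta>0$ with $B(b(p),\eta)\subseteq F(x_0+\delta B_X)$. Then there is a solution branch of class $C^{1,\gamma-1}$ on all of Ω.*

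*Proof* Fix $p$. By [10, Theorem 2.2], for all $y\in B(b(p),\eta/2)$ and $x\in X$,

$$\mathrm d(x,F^{-1}(y))\le\frac2\eta\big(\delta+r(\eta/2)^\gamma+\|x-x_0\|\big)\,\mathrm d(y,F(x)).$$

So $F$ is metrically regular at every point of its graph over $b(p)$, and Theorem 5.1 gives a branch near $p$. The values of $F^{-1}$ are convex, so a smooth partition of unity combines these local branches. □

Our last application concerns a fixed set. A closed set $S\subseteq\mathbb R^m$ has positive reach if, for some $R\in(0,\infty)$, every point at distance less than $R$ from $S$ has a unique nearest point in $S$.

**Corollary 5.2** *Let $S\subseteq\mathbb R^m$ have positive reach.*

(i) *For all continuous $f_0:\Omega\to S$ and $\eta:\Omega\to(0,\infty)$, there is $g:\Omega\to S$ of class $C^{1,1}$ with $|g-f_0|\le\eta$.*

(ii) *If the tangent cone of $S$ at $\bar x\in S$ is a linear subspace $T$, then $S$ contains a $C^{1,1}$ submanifold through $\bar x$ with tangent space $T$ at $\bar x$.*

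*Proof* We use two inequalities of Federer [6, Theorems 4.8(7) and 4.18]. Let $0<\mathrm d(x,S)<R$, let $q\in S$ be nearest to $x$, and let $\nu=(x-q)/|x-q|$. Let $T$ be the tangent cone at $\bar x\in S$. Then, for all $z\in S$,

$$\langle\nu,z-q\rangle\le\frac{|z-q|^2}{2R},\qquad\mathrm d(z-\bar x,T)\le\frac{|z-\bar x|^2}{2R}.\tag{5.1}$$

Take $Y=\{0\}$ and $\operatorname{gph}F=S\times\{0\}$. Then Eq. 1.1 holds trivially. We check Eq. 1.3 with $\gamma=2$ and $r=1/R$. It is obvious if $|z_1-z_0|\ge R$. Otherwise $d:=\mathrm d(z_\lambda,S)\le R/2$. If $d>0$, take $x=z_\lambda$ and average the first inequality in Eq. 5.1 over $z_0$ and $z_1$. This gives

$$2Rd\le d^2+\lambda(1-\lambda)|z_1-z_0|^2,$$

and Eq. 1.3 follows. Now (i) is a case of Theorem 5.3.

For (ii), assume $\bar x=0$. Let $x\in T\setminus S$ tend to 0, so that $|q|\le2|x|\to0$. By Eq. 5.1, every cluster point of ν is orthogonal to $T$. Hence, for small $x$, the component of ν in $T^\perp$ has norm at least $1/2$, and

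$$\mathrm d(x,S)=|x-q|\le2\,\mathrm d(q,T)\le4|x|^2/R.$$

Apply Theorem 5.2 to the inclusion $f:T\to\mathbb R^m$ and $E=\{0\}$. The resulting map into $S$ is an embedding near 0. □

*Remark 5.1* Lytchak [17] proved that shortest paths in a set of positive reach are $C^{1,1}$. Rataj and Zajíček [20] proved that its regular part of top dimension is a $C^{1,1}$ manifold. In Corollary 5.2, the number $n$ is arbitrary, and $\dim T$ may be smaller than the dimension of every neighbourhood of $\bar x$ in $S$.

## 6 Sharpness of the Assumptions

In this section $\gamma=2$. We show that Assumption 1 is necessary when $n\ge2$. The idea is to use $N$ constraints whose failures of convexity occur on disjoint sets, and which all force a selection to oscillate along one Lipschitz curve. Let $Q=(-2,2)^2$, and give $\mathbb R^N$ the Euclidean norm.

**Lemma 6.1** *There is an absolute constant $a$ such that, for all large $N$, there is $G_N:\mathbb R^2\to2^{\mathbb R^N}$ of type $(a,0)$, with values in the unit ball, whose $C^1$ selections $g$ on $Q$ all satisfy $[g]\ge\sqrt N/5$.*

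*Proof* Below, $C$ denotes absolute constants. We use the elementary inequalities

$$\tfrac13|h|^2\le h_1^2+(h_2-th_1)^2\le3|h|^2,\quad\forall\,h\in\mathbb R^2,\ |t|\le1.\tag{6.1}$$

*Step 1: a model function.* Fix a smooth convex $q:\mathbb R\to[0,\infty)$ with bounded derivative and $q(t)=t^2$ on $[-1,1]$. Put $\omega(u,v)=\frac14\cos2u-q(v-\sin u)$. Then $\omega\le\frac14$, $D\omega$ is bounded, and

$$D^2\omega[\xi,\xi]=-q''(v-\sin u)(\xi_2-\xi_1\cos u)^2-\big(q'(v-\sin u)\sin u+\cos2u\big)\xi_1^2 .$$

This is at most $C\xi_1^2$ everywhere. On the curve $v=2\sin u$, it equals $-2(\xi_2-\xi_1\cos u)^2-\xi_1^2$, which is at most $-|\xi|^2/3$.

Put $\theta=1/(2N)$ and $\Phi=\theta^{-2}\exp(\theta^2\omega)$. Then Φ is positive, Φ and $D\Phi$ are bounded, and

$$D^2\Phi=e^{\theta^2\omega}\big(D^2\omega+\theta^2D\omega\otimes D\omega\big).$$

For large $N$ it follows that

$$D^2\Phi[\xi,\xi]\le C(\xi_1^2+\theta^2\xi_2^2)\ \text{ on }\mathbb R^2,\qquad D^2\Phi[\xi,\xi]\le-\tfrac14(\xi_1^2+\theta^2\xi_2^2)\ \text{ if }v=2\sin u.\tag{6.2}$$

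*Step 2: the constraints.* We construct smooth functions $\zeta_k:\mathbb R\to\mathbb R$ with $\zeta_k(0)=0$ and $|\zeta_k'|\le k/N$, and open sets $U_0\supseteq\dots\supseteq U_N$, such that

$$\Gamma_k:=\{(t,\zeta_k(t)):0\le t\le1\}\subseteq U_k.$$

Start with $\zeta_0=0$ and $U_0=Q$. At stage $k$, choose a smooth $\chi:\mathbb R^2\to[0,1]$ with compact support in $U_{k-1}$, equal to 1 on an open set $O\supseteq\Gamma_{k-1}$. Writing $p=(t_1,t_2)$, put

$$\varphi_k(p)=\chi(p)\,\delta_k^2\sin(t_1/\delta_k),\qquad\delta_k=1/(\pi m_k).$$

Take the integer $m_k$ so large that $\|D^2\varphi_k\|_\infty\le2$ and $2\delta_k^2\le1/N$. Let $s_k=\delta_k/(2N+8)$. For $\ell>0$ define

$$\beta_k(p)=48\,\ell^2\chi(p)\,\Phi\Big(\frac{t_1}\ell,\frac{t_2-\zeta_{k-1}(t_1)}{\theta\ell}\Big),\qquad\zeta_k(t)=\zeta_{k-1}(t)+2\theta\ell\sin(t/\ell).$$

As $\ell\to0$ with everything else fixed, we have, uniformly in $p$,

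$$D^2\beta_k(p)[h,h]=48\chi(p)D^2\Phi[\xi,\xi]+O(\ell)|h|^2,\qquad\xi=\big(h_1,\,(h_2-\zeta_{k-1}'(t_1)h_1)/\theta\big).$$

For $p\in\Gamma_k$, the argument of Φ lies on the curve $v=2\sin u$. By Eqs. 6.1 and 6.2, we can therefore fix $\ell$ so small that $\Gamma_k\subseteq O$, $0\le\beta_k\le s_k^2$, $D^2\beta_k\le CI$ everywhere, and $D^2\beta_k\le-3I$ on $\Gamma_k$.

Choose an open set $U_k$ with $\Gamma_k\subseteq U_k\subseteq O$ on which $D^2\beta_k\le-2I$. Then, for an absolute constant $a$,

$$D^2(\beta_k\pm\varphi_k)\le a\,\mathbf 1_{U_{k-1}\setminus U_k}\,I\quad\text{on }\mathbb R^2.\tag{6.3}$$

Define

$$G_N(p)=\{x\in\mathbb R^N:|x^{(k)}-\varphi_k(p)|\le\beta_k(p),\ k=1,\dots,N\}.$$

Its values lie in the unit ball. For each smooth function $w$ and $h=p_1-p_0$,

$$(1-\lambda)w(p_0)+\lambda w(p_1)-w(p_\lambda)=\int_0^1\min\{t(1-\lambda),\lambda(1-t)\}\,D^2w(p_t)[h,h]\,dt .$$

Apply this to $w=\beta_k\pm\varphi_k$. By Eq. 6.3, if $x_i\in G_N(p_i)$, then $x_\lambda$ violates the $k$-th constraint at $p_\lambda$ by at most

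$$a\lambda|h|^2\int_0^1\mathbf 1_{U_{k-1}\setminus U_k}(p_t)\,dt.$$

The sets $U_{k-1}\setminus U_k$ are disjoint, so these violations sum to at most $a\lambda|h|^2$. Hence $G_N$ is of type $(a,0)$.

*Step 3: the lower bound.* Let $g$ be a $C^1$ selection on $Q$. We may assume that $[g]\le N$. Apply Eq. 1.5 to $g^{(k)}-\varphi_k$ with $s=s_k$. Since $\Gamma_N\subseteq U_k$ and $\Gamma_N\subseteq[0,1]\times[-1,1]$, the map $\Psi(t)=\partial_1g(t,\zeta_N(t))$ satisfies

$$|\Psi^{(k)}(t)-\delta_k\cos(t/\delta_k)|\le(N+4)s_k=\delta_k/2,\quad\forall\,t\in[0,1].$$

Evaluating at $t=i/m_k$ for $i=0,\dots,m_k$, we see that $\Psi^{(k)}$ has variation at least $m_k\delta_k=1/\pi$. On the other hand, Ψ is Lipschitz with constant $\sqrt2\,[g]$. Therefore

$$\frac N\pi\le\int_0^1\sum_{k=1}^N|(\Psi^{(k)})'(t)|\,dt\le\sqrt{2N}\,[g],$$

and so $[g]\ge\sqrt N/5$. □

**Theorem 6.1** *Let $X$ be any infinite dimensional Banach space. There is $F:X\to2^{\mathbb R^2}$ with closed graph such that:*

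(i) *$F^{-1}$ is 2-paraconvex and has nonempty compact convex values;*

(ii) *for some $\tau>0$, Eq. 1.1 holds for all $x\in X$ and $y\in\mathbb R^2$;*

(iii) *$F^{-1}$ has no selection of class $C^{1,1}$ on any nonempty open set.*

*Proof* Let $N_j=16^j$ for $j\ge j_0$, where $j_0\ge1$ is large enough for Lemma 6.1. By Dvoretzky's theorem [3], every closed subspace of finite codimension in $X$ contains almost Euclidean subspaces of every finite dimension. Mazur's construction of basic sequences [16, Section 1.a] therefore gives linear maps $T_j:\mathbb R^{N_j}\to X$ with $\frac12|x|\le\|T_jx\|\le|x|$, whose ranges form a Schauder decomposition of their closed span. The coordinate projections $P_j$ on this span have norms bounded by some constant $L$.

Let $(q_j,s_j)$ run through all pairs with $q_j\in\mathbb Q^2$ and $s_j\in\mathbb Q\cap(0,1]$, each occurring infinitely often. Define

$$G(y)=\Big\{\sum_j2^{-j}s_j^2\,T_jx_j:\ x_j\in G_{N_j}\big((y-q_j)/s_j\big)\Big\},\qquad F=G^{-1}.$$

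The values of $G$ are nonempty compact convex subsets of $B_X$. Summing the estimates for the $G_{N_j}$ shows that $G$ is of type $(a,0)$. This gives (i).

By Lemma 2.1, $G$ is Lipschitz in the Hausdorff metric with constant $\tau=4+a$. So its graph is closed, and $\mathrm d(x,G(y))\le\tau|y-y'|$ for every $y'\in F(x)$. This gives (ii).

Suppose that (iii) fails. Then some $C^1$ selection $g$ has $[g]<\infty$ on a square that equals $q_j+s_jQ$ for infinitely many $j$. For these $j$, the map

$$p\mapsto2^js_j^{-2}\,T_j^{-1}P_j\,g(q_j+s_jp)$$

is a selection of $G_{N_j}$ on $Q$. Lemma 6.1 gives $2^{j+1}L[g]\ge4^j/5$, which is false for large $j$. □

**Corollary 6.1** *Let $n\ge2$, let $\gamma\in(1,2]$, and let $X$ be a Banach space. The conclusion of Theorem 5.1 holds for all $Y$, all $b$ of class $C^{1,\gamma-1}$ and all $F$ satisfying Assumption 2, at every point of metric regularity, if and only if $\gamma<2$ or $\dim X<\infty$.*

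*Proof* Sufficiency is Theorem 5.1. For necessity, take $F$ from Theorem 6.1 and let $b:\mathbb R^n\to\mathbb R^2$ be a coordinate projection. Fixing the other $n-2$ variables in a $C^{1,1}$ branch would contradict (iii). □

*Remark 6.1* The results of Sections 4 and 5 do not extend to infinitely many parameters for general $X$, even when $F$ is convex. Let $X=Y=\ell_2$ and $F(x)=\{y:|y_i|\le x_i\text{ for all }i\}$. The graph is closed and convex, and Eq. 1.1 holds everywhere with $\tau=1$. For the unit vectors $e_i$, any selection $g$ of $F^{-1}$ satisfies

$$g_i(y+te_i)+g_i(y-te_i)\ge2t,\quad\forall\,t>0.$$

If $g$ were Fréchet differentiable at $y$, then for some small $t>0$ we would have $g_i(y)\ge t/2$ for all $i$. This is impossible in $\ell_2$. For convex multifunctions without local affine selections, see also [27].
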